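\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of rotation equivariance in sparse $K$-spatial-median clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse $K$-spatial-median clustering selects features by thresholding the coordinates of rotation-equivariant cluster centers. We determine the weakest feature-level signal at which this can succeed. The number of clusters is fixed and $p\ge n\log n$. The noise is centrally symmetric, with bounded covariance, bounded coordinate moments of order $q>2$, and a norm that is rarely much below $\sqrt p$; it need not be elliptical. In the worst case over this class, the critical signal has order
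\[
\sqrt{(\log p)/n}+\min\{(np)^{1/q},\,p^{1/2}\}/n .
\]
Above this order, the algorithm of Zhao, Zhuang and Feng, run with a suitable threshold, recovers well-separated clusters and their informative features. Below it, an example with two informative features defeats every equivariant center at every threshold, even when the true labels are supplied. If the noise coordinates are independent, the same conclusions hold with a trimmed mean in place of the spatial median and an explicit smaller quantity in place of $p^{1/2}$, of order $(p\log n)^{1/4}$ when $q=4$. The worst-case order for the spatial median does not improve under independence.
\end{abstract}

\section{Introduction}

When a data set has many more variables than observations, a clustering method is often expected to report which variables separate the groups. Sparse $K$-means \cite{WT} does this through feature weights. The Sparse--SM algorithm of Zhao, Zhuang and Feng \cite{ZZF} computes the spatial median of each cluster in the full feature space and discards the coordinates in which these medians nearly agree. Its authors prefer the spatial median to the coordinatewise median because it is rotation equivariant, and they report good empirical performance under heavy tails and under contamination of individual cells.

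Theorems 2 and 3 of \cite{ZZF} give exact feature recovery when the weakest informative feature has score $s_{\min}>4Ka_n$, where $a_n$ bounds the Euclidean norms of all $n$ noise vectors. They are stated for elliptical mixtures, but their proofs use only this norm bound, so they apply to noise with outlying cells as well. The condition is severe, since $a_n$ is at least of order $\sqrt p$ when the coordinates have unit scale. We ask how far it can be lowered, both for the spatial median and for any other rotation-equivariant center.

Two lines of work give upper bounds for related problems. Maximum-norm expansions of the spatial median are available for elliptical laws and for radial mixtures of light-tailed vectors \cite{CPZ,Feng}. In those models a heavy tail inflates a whole observation at once. If equivariance is not required, a coordinatewise median of means has maximum-norm error $O_P(\sqrt{(\log p)/n})$ under bounded variances when $\log p=o(n)$ \cite{LM}; see \cite{ACHLZ} for recent lower bounds on unrestricted estimators.

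Equivariance is also known to have costs. The closest result is due to Raymaekers and Rousseeuw \cite{RR}. They show that an orthogonally equivariant location estimator lies in the affine hull of the data, and deduce that it has a low breakdown value under cellwise outliers in the sense of \cite{AVYZ}. Their argument puts an arbitrarily large cell in every row, and gives no rate under moment conditions. Averaging over a random rotation yields lower bounds for rotation-invariant learning of sparse predictors \cite{Ng,WKJA}, and \cite{CC} proves barriers to affine-equivariant mean estimation. We borrow the affine-hull observation and the rotation average. A moment condition, however, allows the largest cells to occur in only a few rows, which an estimator could try to discard. The sharp answer therefore depends on how large a cell can be before it becomes visible in the Gram matrix.

We obtain this answer up to constant factors for fixed $K$, for $p\ge n\log n$, and for symmetric noise satisfying the moment conditions of Assumption~\ref{as:noise}. There are three contributions.
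\begin{itemize}
\item We construct mixtures with two informative features on which thresholding fails for all equivariant centers. The centers may use the true labels and the noise law, and the clusters may be arbitrarily far apart.
\item We show that Sparse--SM matches this lower bound on well-separated clusters. Within our noise class, this lowers the signal requirement of \cite{ZZF} by a factor of order at least $n$, and no equivariant center can lower it further.
\item We find the critical order when the noise coordinates are independent, including its logarithmic factors. A trimmed mean attains it. The spatial median gains nothing from independence in the worst case.
\end{itemize}

Section~\ref{sec:method} describes the procedures, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} discusses their scope. All proofs are in Appendix~\ref{app}.

\paragraph*{Notation.}
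The Euclidean norm is $\|\cdot\|$, and $v_F$ is the restriction of a vector $v$ to the coordinates in $F$. The data matrix $X\in\R^{n\times p}$ has rows $X_i^\top$. Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one. Positive constants $c,C$ depend only on the fixed parameters of the model and may change between appearances.

\section{Methodology}\label{sec:method}

\subsection{Hard-threshold feature exclusion}

Centers $m_1,\dots,m_K\in\R^p$ with average $\bar m$ determine the scores and the active set
\[
s_j=\sum_{k=1}^K|m_{kj}-\bar m_j|,\qquad S(\tau)=\{j:s_j\ge\tau\}.
\]
The version of Sparse--SM analyzed in \cite{ZZF} starts from max--min seeds: the first seed is an observation, and each later seed is an observation farthest from those already chosen. It then repeats three steps. It forms $S(\tau)$, assigns each observation to the nearest center using the coordinates in $S(\tau)$, and replaces each center by a spatial median of its cluster, that is, a minimizer over $m\in\R^p$ of $\sum_i\|X_i-m\|$.

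\subsection{Equivariant center rules}

A \emph{center rule} is a measurable map from the data and a label vector to $(m_1,\dots,m_K)$. It is \emph{equivariant} if, for every orthogonal matrix $Q$, replacing all $X_i$ by $QX_i$ replaces all $m_k$ by $Qm_k$. Cluster means and spatial medians are examples. A rule may also pool information across clusters, for instance through a common spatial-sign covariance matrix, and it may be tuned to the model.

\subsection{A distance-trimmed center}

Consider a cluster $X_1,\dots,X_{n'}$ with mean $\bar X$, and put $D_i=\|X_i-\bar X\|^2$. Its \emph{trimmed center} is
\begin{equation}\label{eq:trim}
\frac2{n'}\sum_i w_iX_i,\qquad
w=\mathop{\rm arg\,min}_{w\in[0,1]^{n'},\ \sum_iw_i=n'/2}
\Big\{\sum_iw_iD_i+\frac{\sqrt p}2\|w\|^2\Big\}.
\end{equation}
The solution is $w_i=\min\{1,(\zeta-D_i)_+/\sqrt p\}$, with $\zeta$ chosen so that the weights sum to $n'/2$. This is a smoothed form of classical trimming by distance. It is equivariant, lies in the convex hull of the cluster, and does not use the moment order $q$.

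\section{Theoretical Properties}\label{sec:theory}

\subsection{Assumptions and critical rates}

\begin{assumption}[Location mixture]\label{as:mix}
The observations are $X_i=\mu_{z_i}+\xi_i\in\R^p$, $1\le i\le n$, with $p\ge n\log n$. The labels $z_i$ are i.i.d.\ on $\{1,\dots,K\}$ with fixed positive probabilities, and $K\ge2$ is fixed. The $\xi_i$ are i.i.d.\ and independent of the labels. The centers and the noise law may depend on $n$.
\end{assumption}

\begin{assumption}[Symmetry and moments]\label{as:noise}
Fix $q>2$ and $M\ge M_0(q)$, where $M_0(q)\ge1$ is a sufficiently large constant. The vectors $\xi$ and $-\xi$ have the same law. With $\varrho=\min\{1,\|\xi\|/\sqrt p\}$ and $\eta=\xi/\varrho$,
\[
\E\varrho^{-q}\le M,\qquad \max_j\E|\eta_j|^q\le M,\qquad \E\,\eta\eta^\top\preceq MI_p .
\]
\end{assumption}

Let $\cP$ be the class of these laws, and let $\cP_\ind\subset\cP$ consist of those with independent coordinates. The factor $\varrho$ only controls unusually short noise vectors, and the last two bounds also hold with $\xi$ in place of $\eta$. For suitable $M$, the class $\cP$ contains normal laws and multivariate $t$ laws with more than $q$ degrees of freedom, provided the scatter eigenvalues are bounded above and away from zero. Likewise, $\cP_\ind$ contains products of univariate $t$ laws with more than $q$ degrees of freedom.

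As in \cite{ZZF}, let $s_j^\star$ be the scores of the true centers, and write
\[
S_0=\{j:s_j^\star>0\},\qquad s_{\min}=\min_{j\in S_0}s_j^\star,\qquad d=\min_{k\ne k'}\|\mu_k-\mu_{k'}\|.
\]
Put $\bar q=\min\{q,4\}$, $\psi_n=np^{1-q/\bar q}$ and $\lambda_n=\log(e+\psi_n)$. Thus $\lambda_n\asymp\log n$ when $q\le4$. Define
\begin{align*}
b_\sm&=\min\{(np)^{1/q},\ p^{1/2}\},& r_\sm&=\sqrt{(\log p)/n}+b_\sm/n,\\
b_\ind&=\min\{(np)^{1/q},\ p^{1/\bar q}\lambda_n^{1/2-1/\bar q}\},& r_\ind&=\sqrt{(\log p)/n}+b_\ind/n .
\end{align*}
For large $n$ we have $p^{1/q}\le b_\ind\le b_\sm\le\sqrt p$ and $nr_\sm=O(\sqrt p)$.

\subsection{A lower bound for all equivariant centers}

For $\Delta\ge\delta>0$, consider the centers
\begin{equation}\label{eq:example}
\mu_k=k\Delta\,e_1+\frac{K\delta}{2(K-1)}\,\one\{k=1\}\,e_2,\qquad k=1,\dots,K,
\end{equation}
where $e_j$ is the $j$th coordinate vector. They have $S_0=\{1,2\}$, $s_{\min}=\delta$ and $d\ge\Delta$.

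\begin{theorem}[Failure below the critical rate]\label{thm:lower}
Let Assumption~\ref{as:mix} hold, and let $(\mathcal C,r)$ be either $(\cP,r_\sm)$ or $(\cP_\ind,r_\ind)$. For every positive sequence $\delta=o(r)$ there is a sequence of noise laws in $\mathcal C$ with the following properties.
\begin{enumerate}
\item[(i)] Take the centers \eqref{eq:example} with any sequence $\Delta\ge\delta$. For every sequence of equivariant center rules, applied to the true labels,
\[
\Pr\{S(\tau)=S_0\text{ for some }\tau\}\to0 .
\]
\item[(ii)] Every sequence of location estimators $T$ that are equivariant under translations and orthogonal maps satisfies
$\Pr\{\|T(\mu+\xi_1,\dots,\mu+\xi_n)-\mu\|_\infty\le\delta\}\to0$.
\end{enumerate}
\end{theorem}

Part (i) says that, with high probability, the true partition together with the true support is not a fixed point of the iteration at any threshold. A better initialization or a data-driven threshold, including the Gap selector of \cite{ZZF}, therefore cannot help.

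\subsection{Feature-selection and clustering consistency above the critical rate}

Let $a_n$ be any sequence such that $\max_i\|\xi_i\|\le a_n$ with high probability.

\begin{theorem}[Recovery above the critical rate]\label{thm:upper}
Let Assumption~\ref{as:mix} hold. Suppose either that the noise laws lie in $\cP$, the centers are spatial medians and $r=r_\sm$, or that they lie in $\cP_\ind$, the centers are given by \eqref{eq:trim} and $r=r_\ind$.
\begin{enumerate}
\item[(i)] The centers computed from the true clusters satisfy $\max_k\|m_k-\mu_k\|_\infty=O_P(r)$.
\item[(ii)] Assume also that $d>(2K+4)a_n$, $\tau_n/r\to\infty$ and $\tau_n\le s_{\min}/2$. Run the max--min initialized iteration at threshold $\tau_n$. With high probability, every assignment step returns the true partition, and every active set after the initial one equals $S_0$.
\end{enumerate}
\end{theorem}

A suitable threshold exists whenever $s_{\min}/r\to\infty$. In $\cP$ one necessarily has $a_n\ge c\sqrt p\ge cnr_\sm$, which gives the improvement over the condition $s_{\min}>4Ka_n$. Together, the two theorems show that the spatial median has the optimal worst-case order over $\cP$ among equivariant centers, both for feature exclusion and for estimation in maximum norm. The next result shows that it loses this property over $\cP_\ind$ whenever $r_\ind=o(r_\sm)$.

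\begin{theorem}[The spatial median under independence]\label{thm:sm}
Let Assumption~\ref{as:mix} hold. For every positive sequence $\delta=o(r_\sm)$ there is a sequence of noise laws in $\cP_\ind$ such that, for the centers \eqref{eq:example} with any $\Delta\ge\delta$, the spatial medians of the true clusters satisfy $\Pr\{S(\tau)=S_0\text{ for some }\tau\}\to0$.
\end{theorem}

\begin{remark}[Origin of the rates]
A cell of size $B$ in a row of weight $1/n$ shifts one coordinate of a center by $B/n$. The moment bound limits $B$ to order $(np)^{1/q}$. The cell also adds about $B^2$ to the squared norm of its row. Squared norms can fluctuate by order $p$ in $\cP$, but only by order $\sqrt p$ in $\cP_\ind$ when $q\ge4$. This accounts for the scales $p^{1/2}$ and $p^{1/4}$ below which the cell can be hidden.
\end{remark}

\subsection{Explicit dimension limits}

Suppose that $s_{\min}$ is a positive constant. Solving $b_\sm\asymp n$ or $b_\ind\asymp n$ for $p$ gives the critical dimensions $p^*$ in Table~\ref{tab}. The corresponding rate tends to zero when $p/p^*\to0$, and then Theorem~\ref{thm:upper} applies to well-separated clusters. It tends to infinity when $p/p^*\to\infty$, and then Theorem~\ref{thm:lower} or~\ref{thm:sm} applies.

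\begin{table}[ht]
\centering
\caption{Worst-case critical dimension for features of constant strength.}\label{tab}
\begin{tabular}{lcc}
\toprule
&Best equivariant center over $\cP$;&Best equivariant center\\
Moments&spatial median over $\cP$ or $\cP_\ind$&over $\cP_\ind$\\
\midrule
$2<q\le3$&$n^2$&$n^q/(\log n)^{q/2-1}$\\
$3<q\le4$&$n^{q-1}$&$n^q/(\log n)^{q/2-1}$\\
$4<q<5$&$n^{q-1}$&$n^4/\log n$\\
$q\ge5$&$n^{q-1}$&$n^{q-1}$\\
\bottomrule
\end{tabular}
\end{table}

All these limits are polynomial in $n$. In contrast, thresholding coordinatewise medians of means of the true clusters succeeds whenever $\log p=o(n)$.

\section{Conclusion}\label{sec:conc}

Under Assumptions~\ref{as:mix} and~\ref{as:noise}, the feature-level signal that Sparse--SM requires on well-separated clusters can be reduced to order $r_\sm$, and no equivariant center allows a smaller order. With independent noise coordinates the limit is $r_\ind$, and a different center attains it.

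These are worst-case statements over moment classes. The laws that force the terms $b_\sm/n$ and $b_\ind/n$ have outlying cells in irrelevant features and are not elliptical, so they do not rule out better rates under exact ellipticity. We have also kept a cluster separation of order $a_n$ in Theorem~\ref{thm:upper}(ii), and do not claim that this separation is necessary.

\appendix
\section{Proofs of the Main Results}\label{app}

Throughout, $n$ is sufficiently large. We use the following bound of Davidson and Szarek \cite[Theorem II.13]{DS}. An $n\times f$ standard normal matrix has, with probability at least $1-2e^{-n/2}$,
\begin{equation}\label{eq:DS}
\text{all singular values within $2\sqrt n$ of $\sqrt f$ if $f\ge n$,}\quad
\text{norm at most $3\sqrt n$ if $f\le n$.}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Call a noise law \emph{admissible} if it has three properties. It is invariant under sign changes of single coordinates. It satisfies $\E|\xi_j|^q\le2^q\E|N(0,1)|^q$ for all $j$. Finally, coordinates $1$, $2$ and those in a set $G\subset\{3,\dots,p\}$ with $|G|\ge p/4$ are i.i.d.\ standard normal and independent of the others.

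Admissible laws belong to $\cP$. Indeed, using the coordinates in $G\setminus\{j\}$, we can bound $\varrho^{-q}$ by $1+(p/\chi^2_f)^{q/2}$ with $f\ge p/4-1$. This variable has bounded mean and is independent of $\xi_j$. Moreover, $\E\eta\eta^\top$ is diagonal. These bounds determine $M_0(q)$.

An \emph{invariant weight} is a measurable vector $w=w(X,z)\in\R^n$ with $\|w\|_1=1$ and $w(XQ,z)=w(X,z)$ for all orthogonal $Q$. For such a weight, write
\[
t=X^\top w,\qquad R=\max_{j\ge3}|t_j| .
\]

\begin{proposition}[Every invariant combination has a large noise coordinate]\label{prop}
Let $(\mathcal C,r)$ be as in Theorem~\ref{thm:lower} and let $\delta=o(r)$. There are admissible laws in $\mathcal C$ such that $\Pr(R\le\delta)\to0$ for all centers supported on $\{1,2\}$ and all invariant weights.
\end{proposition}

This is proved in Section~\ref{app:prop}. We first deduce the theorem from it.

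\begin{lemma}[The normal coordinates]\label{lem:gauss}
Let the noise be admissible, the centers supported on $\{1,2\}$, and $w$ an invariant weight.
\begin{enumerate}
\item[(a)] With high probability, $R\ge c\sqrt{\log p}\,\|w\|$.
\item[(b)] For the centers \eqref{eq:example} with $n\delta=O(\sqrt p)$, we have $|t_2|=O_P(\delta+\|w\|)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:DS}, $\|t_G\|\ge\sqrt{|G|}\,\|w\|/2$ with high probability. Rotating the coordinates in $G$ preserves the law of the data and the value of $w$, so the direction of $t_G$ is uniform. A uniform unit vector in $\R^G$ has a coordinate of size at least $\sqrt{(\log|G|)/|G|}$ with high probability.

(b) Condition on labels for which cluster $1$ has $n_1\ge cn$ members. Let $u$ be its indicator vector divided by $\sqrt{n_1}$. Apply an independent Haar orthogonal map to the $f=|G|+1$ coordinates in $G\cup\{2\}$. This does not change $w$, and turns that block of $X$ into
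\[
Y=\Gamma+h\,uV^\top,\qquad 0\le h\le\delta\sqrt n=O(\sqrt{p/n}).
\]
Here $\Gamma$ is standard normal and $V$ is an independent uniform unit vector. Put $v=Y^\top w$ and $y=Y^\top u$, so that $t_2=\ip vV$.

Given the rotated data, $V$ has density proportional to $\exp(h\ip yV)$ on the sphere. This law is invariant under orthogonal maps fixing $y$. Hence the part of $v$ orthogonal to $y$ contributes a term with conditional second moment at most $\|v\|^2/(f-1)$, and
\[
|t_2|\le |\ip vy|\,|\ip yV|/\|y\|^2+O_P(\|v\|/\sqrt p).
\]
By \eqref{eq:DS},
\[
\|YY^\top-fI\|_{\rm op}\le\|\Gamma\Gamma^\top-fI\|_{\rm op}+2h\|\Gamma V\|+h^2=O_P(\sqrt{np}+p/n).
\]
Thus $\|y\|^2=f(1+o_P(1))$ and $\|v\|=O_P(\sqrt p\,\|w\|)$. Since $|\ip wu|\le n_1^{-1/2}$ and $\|w\|\le1$, also
\[
|\ip vy|/\|y\|^2=O_P\big(n^{-1/2}+\sqrt{n/p}\,\|w\|\big).
\]
Multiply by $\ip yV=h+O_P(1)$, and use $h/\sqrt n\le\delta$, $h\sqrt{n/p}=O(1)$ and $n^{-1/2}\le\|w\|$.
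\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the laws given by Proposition~\ref{prop} for the sequence $\sqrt{\delta r}=o(r)$. The rows of $X$ are almost surely linearly independent. Reflection in their span fixes the data, so it fixes every equivariant center, which therefore lies in the span. Its coefficients are unique, and hence are unchanged when $X$ is replaced by $XQ$. Each difference $m_k-m_{k'}$ is thus a scalar multiple of $X^\top w$ for an invariant weight $w$; use uniform weights when the difference is zero.

By Proposition~\ref{prop} and Lemma~\ref{lem:gauss}, $|t_2|/R\to0$ in probability for each pair $k\ne k'$. Since
\[
\max_{k,k'}|m_{kj}-m_{k'j}|\le s_j\le K\max_{k,k'}|m_{kj}-m_{k'j}|,
\]
we get $s_2\le\max_{j\ge3}s_j$ with high probability. Every threshold that retains feature $2$ then retains an irrelevant feature. This proves (i).

For (ii) we may take $\mu=0$. Reflection in the affine hull, as in \cite{RR}, shows that $T$ is a combination of the rows with invariant coefficients summing to one. Their $\ell_1$ norm is at least one, so Proposition~\ref{prop} with zero centers applies.
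\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

Let $b$ be $b_\sm$ or $b_\ind$, according to the class. Along the indices $n$ with $b\le\sqrt{n\log p}$, use standard normal noise. Lemma~\ref{lem:gauss}(a) and $\|w\|\ge n^{-1/2}$ then suffice.

Along the remaining indices, $n\delta=o(b)$. Choose $\kappa\to0$ so slowly that $\kappa\ge(\log n)^{-1/4}$ and $n\delta=o(\kappa b)$. Then $B=\kappa b$ satisfies
\begin{equation}\label{eq:B}
n\delta=o(B),\qquad B^2/n\to\infty,\qquad B\le\kappa\sqrt p,\qquad B^q\le\kappa^qnp .
\end{equation}
By Lemma~\ref{lem:gauss}(a), it is enough to prove that
\[
\Pr(\mathcal D)\to0,\qquad \mathcal D=\{R\le\delta,\ \|w\|\le\delta\}.
\]
Both constructions below use disjoint blocks of irrelevant coordinates, of total size at most $p/2$. All other coordinates are independent standard normal. A nonzero entry of the added matrix $\Theta$ is called a \emph{spike}.

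\subsubsection*{First construction: the class $\cP$, and the class $\cP_\ind$ with $q\ge4$}

We refer to these as the general case and the independent case. Set $N=\kappa^{-1}$ in the general case and $N=\kappa^{-1}(e+\psi_n)^{1/10}$ in the independent case. Let $L$ be the least integer with $5^L\ge\min\{n,B^2/n\}$. For $0\le l\le L$, put
\[
p_l=\lfloor2^{-l-2}p\rfloor,\qquad B_l=4^{-l}B,\qquad N_l=5^lN,\qquad \varepsilon_l=\frac{N_l}{np_l}.
\]
We have $5^L\le5\min\{n,B^2/n\}\le5B$. It follows that $2^L\le5\kappa^2p/n$, $10^L\le Cp^{0.72}$ and $4^L\le CB^{0.87}$. Since $N\le p^{0.11}$, uniformly in $l\le L$,
\begin{equation}\label{eq:levels}
n/p_l\to0,\qquad N_l/p_l\to0,\qquad B_l\to\infty,\qquad B_l^2/p_l\le C\kappa^28^{-l}.
\end{equation}

On a block $H_l$ of $p_l$ coordinates, let $\xi_i$ be the sum of a spherical vector $A_{il}$ and the entries $\Theta_{ij}$, $j\in H_l$. Each of these entries equals $B_l$ or $-B_l$ with probability $\varepsilon_l/2$ each, and is zero otherwise. All the $A_{il}$ and $\Theta_{ij}$ are independent. The density of $A_{il}$ is $g_l(\|a\|^2)$, where
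\[
g_l(v)\propto
\begin{cases}
v^{-p_l/2}\,\one\{p_l\le v\le2p_l\}&\text{in the general case},\\
e^{-v/2}&\text{in the independent case}.
\end{cases}
\]
In the general case, $\log\|A_{il}\|^2$ is uniform on an interval of length $\log2$. We write $A_{il}=\sigma_{il}Z_{il}$ with $Z_{il}$ standard normal. Here $\sigma_{il}=1$ in the independent case, while in the general case $\sigma_{il}=\|A_{il}\|/\|Z_{il}\|$ with $\|A_{il}\|$ independent of $Z_{il}$.

A coordinate of $A_{il}$ has $q$th absolute moment at most $2^{q/2}\E|N(0,1)|^q$. Moreover,
\[
\varepsilon_lB_l^q\le C(10/4^q)^l\,NB^q/(np)\le C\kappa^{q-1}\to0 .
\]
In the independent case the last inequality uses $b^q/(np)=\min\{1,\lambda_n^{q/4}/\psi_n\}$. The law is therefore admissible and lies in the required class.

\medskip\noindent\emph{Step 1: adding one spike.}
Let $J_l\subset H_l$ be the set of columns containing a spike, and put $F_l=H_l\setminus J_l$ and $J=\bigcup_lJ_l$. For $j\in H_l$, let $\mathcal E_{ij}$ be the event that $\Theta_{ij}=B_l$ is the only spike in column $j$, that $|t_j|>\delta$, and that $|t_{j'}|\le\delta$ for all $j'\in J\setminus\{j\}$. These events are pairwise disjoint.

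Take a configuration with $j\in F_l$, and change $\Theta_{ij}$ from $0$ to $B_l$ while holding $(X,z)$ fixed. The vectors $w$ and $t$ do not change. The joint density of $(\Theta,X,z)$ is multiplied by at least $(\varepsilon_l/2)\Lambda_{il}(\xi_{ij})$, where
\[
\Lambda_{il}(x)=g_l\big(\|A_{il}\|^2-2B_lx+B_l^2\big)\big/g_l\big(\|A_{il}\|^2\big).
\]
Consequently,
\[
\Pr(\mathcal E_{ij})\ge\frac{\varepsilon_l}2\,
\E\big[\one\{j\in F_l,\ \|t_J\|_\infty\le\delta,\ |t_j|>\delta\}\,\Lambda_{il}(\xi_{ij})\big].
\]
Given $\Theta$, a common rotation of the coordinates in $F_l$ preserves the law of the data. It also leaves $w$, $t_J$ and $\|A_{il}\|$ unchanged. Average over this rotation, then sum over $i$, $j$ and $l$. Since $\mathcal D$ implies $\|t_J\|_\infty\le\delta$, we obtain
\begin{equation}\label{eq:switch}
1\ge\E\Big[\one_{\mathcal D}\sum_{l=0}^L\frac{\varepsilon_l|F_l|}2\sum_{i=1}^n\Psi_{il}\Big],\qquad
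\Psi_{il}=\E_V\big[\Lambda_{il}(\ip{Y_{il}}V)\,\one\{|\ip{t_{F_l}}V|>\delta\}\big].
\end{equation}
Here $Y_{il}=(\xi_i)_{F_l}$, and $V$ is a uniform unit vector in $\R^{F_l}$. We will show that the double sum is at least $c\sqrt N$ on $\mathcal D$, outside an event of vanishing probability.

\medskip\noindent\emph{Step 2: a high-probability event.}
By Chebyshev's inequality, $|J_l|\le2N_l$ for all $l$ with probability at least $1-2/N$. Condition on such a $\Theta$, so that $|F_l|/p_l\to1$. Apply \eqref{eq:DS} to the matrix with rows $(Z_{il})_{F_l}$, and a chi-squared tail bound to each $\|Z_{il}\|^2$. As $L=O(\log n)$, with high probability
\[
p_l/2\le\|(Z_{il})_{F_l}\|^2\le\|Z_{il}\|^2\le2p_l\qquad\text{for all }i,l.
\]
On the same event $1/2\le\sigma_{il}^2\le4$, and
\begin{equation}\label{eq:gram}
p_l/4\le\|Y_{il}\|^2\le2p_l,\qquad
\big\|\big(\ip{Y_{il}}{Y_{i'l}}\one\{i\ne i'\}\big)_{i,i'}\big\|_{\rm op}\le C\sqrt{np_l}.
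\end{equation}

In the independent case, call row $i$ \emph{typical at level $l$} if
\[
\|Y_{il}\|^2\ge|F_l|-\kappa^{-1}3^l\sqrt{p_l}.
\]
In the general case, put $W_{il}=|F_l|(\|A_{il}\|^2/\|Y_{il}\|^2-1)$, and call it typical if
\[
\|A_{il}\|^2\ge p_l+3B_l^2\qquad\text{and}\qquad W_{il}\le|J_l|+\kappa^{-1}3^l\sqrt{N_l}.
\]
Given $\Theta$, the variable $W_{il}$ has the law of $|F_l|\chi^2_{|J_l|}/\chi^2_{|F_l|}$ with independent chi-squared variables. Its mean squared deviation from $|J_l|$ is therefore at most $C(|J_l|+|J_l|^2/|F_l|)\le CN_l$. By Chebyshev's inequality and \eqref{eq:levels}, in either case a row is atypical with probability at most $C\kappa^28^{-l}$.

By Markov's inequality, the probability that some level $l$ has more than $n5^{-l}/4$ atypical rows is at most $C\kappa^2\sum_l(5/8)^l\to0$. Let $\mathcal G$ be the event that no level has that many atypical rows and that the earlier bounds of this step hold. Then $\Pr(\mathcal G)\to1$.

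\medskip\noindent\emph{Step 3: choosing a level.}
Work on $\mathcal D\cap\mathcal G$. We claim that for some $l\le L$ at least $n5^{-l}$ rows have $|w_i|\ge4^l/(50n)$. Suppose not. If $5^L\ge n$, no row reaches $4^L/(50n)$. Otherwise $5^L\ge B^2/n$, so at most $n^2/B^2$ rows reach it, and their total absolute weight is at most $(n/B)\delta=o(1)$. In both situations,
\[
1=\|w\|_1\le\frac1{50}+\sum_{l\ge0}n5^{-l}\,\frac{4^{l+1}}{50n}+o(1)=\frac{21}{50}+o(1),
\]
which is a contradiction.

Fix such a level, and put $\tilde w_i=\ip{t_{F_l}}{Y_{il}}/\|Y_{il}\|^2$. Since $t_{F_l}=\sum_iw_iY_{il}$, the bounds \eqref{eq:gram} give $\|\tilde w-w\|^2\le Cn\delta^2/p_l$. The number of rows with $|\tilde w_i-w_i|>4^l/(100n)$ is therefore at most
\[
Cn8^{-l}(n\delta)^2/p=o(n5^{-l}).
\]
Thus at least $n5^{-l}/2$ typical rows satisfy $|\tilde w_i|B_l\ge B/(100n)>\delta$.

\medskip\noindent\emph{Step 4: bounding $\Psi_{il}$ for these rows.}
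Drop the subscripts from $A_{il}$, $Y_{il}$, $W_{il}$ and $\Lambda_{il}$, and put $f=|F_l|$. Given $\ip YV=x$, the variable $\ip{t_{F_l}}V$ is symmetric about $\tilde w_ix$. For $x\ge B_l$, its absolute value thus exceeds $\delta$ with probability at least $1/2$. As $\|Y\|^2\le4f$, the density of $\ip YV$ is at least $c(1-x^2/\|Y\|^2)^{f/2}$. Hence
\begin{equation}\label{eq:Psi}
\Psi_{il}\ge c\int_{B_l}^{B_l+1}\Lambda(x)\,(1-x^2/\|Y\|^2)^{f/2}\,dx .
\end{equation}
We bound the integrand using $\log(1-u)\ge-u-u^2$ for $0\le u\le1/2$.

In the independent case, $\Lambda(x)=e^{B_lx-B_l^2/2}\ge e^{(x^2-1)/2}$. The integrand is at least
\[
c\exp\Big\{-\frac{x^2}2\Big(\frac f{\|Y\|^2}-1\Big)-\frac{Cx^4}{p_l}\Big\}
\ge c\exp\Big\{-\frac{C3^lB_l^2}{\kappa\sqrt{p_l}}-\frac{CB_l^4}{p_l}\Big\}
\ge ce^{-C\kappa\lambda_n},
\]
because $B^4\le\kappa^4p\lambda_n$. Since $\log N\ge\lambda_n/10$, this is at least $cN^{-1/2}$.

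In the general case, put $y=x^2/\|A\|^2\le C\kappa^28^{-l}$. By typicality,
\[
\|A\|^2-2B_lx+B_l^2=\|A\|^2-x^2+(x-B_l)^2
\]
lies in $[p_l,2p_l]$. It is at most $\|A\|^2(1-y)(1+2/p_l)$, so $\Lambda(x)\ge e^{-1}(1-y)^{-p_l/2}$. Also,
\[
1-\frac{x^2}{\|Y\|^2}=(1-y)(1-u),\qquad u=\frac{Wy}{f(1-y)}\le6y,
\]
where we used $W\le3f$ on $\mathcal G$. As $p_l-f=|J_l|$, the integrand is at least
\[
c(1-y)^{-|J_l|/2}(1-u)^{f/2}\ge c\exp\{-(W-|J_l|)y/2-7Wy^2\}.
\]
Typicality and $N=\kappa^{-1}$ give $(W-|J_l|)y\le C\kappa^{1/2}(3\sqrt5/8)^l$, and $|J_l|y^2\le C\kappa^3$. Since $3\sqrt5<8$, the integrand is bounded below by a positive constant.

In both cases $\Psi_{il}\ge cN^{-1/2}$ for at least $n5^{-l}/2$ rows. Since $\varepsilon_l|F_l|\ge5^lN/(2n)$, inequality \eqref{eq:switch} gives $\Pr(\mathcal D\cap\mathcal G)\le CN^{-1/2}\to0$.

\subsubsection*{Second construction: the class $\cP_\ind$ with $2<q<4$}

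Here one large spike will imitate many smaller ones. We have $b\asymp p^{1/q}(\log n)^{1/2-1/q}$, so $b>\sqrt{n\log p}$ implies $p\ge n^{q/2}$. Put
\[
\nu=\lceil(\log n)/100\rceil,\qquad \beta=B/\sqrt\nu,\qquad p'=\lfloor p/4\rfloor .
\]
On two blocks $H_0,H_1$ of size $p'$, let $\xi_{ij}=Z_{ij}+\Theta_{ij}$. The $Z_{ij}$ are standard normal, the $\Theta_{ij}$ are symmetric, and all are independent. On $H_0$, let $|\Theta_{ij}|=\beta$ with probability $4(\log n)/p'$. On $H_1$, let $|\Theta_{ij}|=\beta$ with probability $\nu/p'$, and $|\Theta_{ij}|=\beta\sqrt k$ with probability $e^{-\nu}/p'$ for each $k=2,\dots,2\nu$. Otherwise $\Theta_{ij}=0$. Then $\E|\Theta_{ij}|^q\le C\nu\beta^q/p\le C\kappa^q$, so the law is admissible and lies in $\cP_\ind$.

\medskip\noindent\emph{Step 1: the weights are spread out.}
A given row holds the only spike of a given column of $H_0$ with probability at least $2(\log n)/p'$, independently over columns. With probability at least $1-1/n$, every row $i$ therefore has such a column $j(i)$, which we choose as a function of $\Theta$. Then
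\[
t_{j(i)}=\pm\beta w_i+\sum_{i'}w_{i'}Z_{i'j(i)} .
\]
Apply \eqref{eq:DS} to these $n$ columns. Outside an event of vanishing probability, $\mathcal D$ implies $\beta\|w\|\le4\sqrt n\,\delta$, and hence
\begin{equation}\label{eq:spread}
\|w\|\le\sqrt{\nu/n}.
\end{equation}

\medskip\noindent\emph{Step 2: regular and solitary rows.}
From now on $\Theta$ and $Z$ denote the restrictions to $H_1$, with rows $\theta_i$ and $Z_i$. The number $k_i=\|\theta_i\|^2/\beta^2$ is an integer. Call row $i$ \emph{regular} if $\nu/2\le k_i\le2\nu$ and $\theta_i$ is orthogonal to all other rows of $\Theta$. Call it \emph{solitary} if it is regular and has exactly one spike.

A cell contains a spike with probability $\varepsilon\le(\nu+1)/p'$. By binomial tail bounds and $p\ge n^{q/2}$, a row is irregular with probability at most
\[
2e^{-\nu/8}+2\nu e^{-\nu}+np'\varepsilon^2\le n^{-c}.
\]
With high probability there are thus at most $n^{1-c/2}$ irregular rows. Under \eqref{eq:spread}, their total absolute weight is $o(1)$.

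Fix an integer $k\in[\nu/2,2\nu]$. A row has exactly one spike, of size $\beta\sqrt k$, with probability $e^{-\nu}(1-\varepsilon)^{p'-1}\ge cn^{-0.03}$. Given this, it is irregular with probability at most $n\varepsilon\le n^{-c}$. Use Chebyshev's inequality for the number of such rows, Markov's inequality for the irregular ones among them, and a union bound over $k$. With high probability, every such $k$ is the value of $k_i$ for at least $\sqrt n$ solitary rows.

\medskip\noindent\emph{Step 3: on $\mathcal D$, a large set avoids the solitary rows.}
For regular $i$, define
\[
\alpha_i=\frac{\ip{t_{H_1}}{\theta_i}}{\|\theta_i\|}
=w_i\|\theta_i\|+\sum_{i'}w_{i'}\frac{\ip{Z_{i'}}{\theta_i}}{\|\theta_i\|}.
\]
Given $\Theta$, the coefficients in the last sum form a standard normal matrix with at most $n$ columns. By \eqref{eq:DS} and the preceding steps, outside an event of vanishing probability, $\mathcal D$ implies
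\[
\sum_{i\text{ regular}}|\alpha_i|\ge(1-o(1))B/\sqrt2-3n\delta\ge B/2 .
\]
A regular row has at most $2\nu$ spikes, so $|\alpha_i|\le\delta\sqrt{2\nu}$ on $\mathcal D$. Since $n\delta=o(B)$, at least $n/\sqrt{2\nu}$ regular rows have $|\alpha_i|>\delta$. Hence, for some $k$, the set
\[
I_k=\{i\text{ regular}:k_i=k,\ |\alpha_i|>\delta\}
\]
has at least $n(2\nu)^{-3/2}$ elements. It contains no solitary row, because a solitary row has $|\alpha_i|\le R\le\delta$.

\medskip\noindent\emph{Step 4: such avoidance is unlikely.}
Two values of $\Theta$ with the same matrix $\Theta\Theta^\top$ differ by an orthogonal map of $\R^{H_1}$. That map preserves the law of $Z$ and the value of $w$. Thus $(\alpha_i)$ is conditionally independent of $\Theta$ given $\Theta\Theta^\top$.

The matrix $\Theta\Theta^\top$ determines the regular rows and the $k_i$. It is unchanged by permutations of regular rows having the same $k_i$, and the rows of $\Theta$ are i.i.d. Condition on $\Theta\Theta^\top$, on $(\alpha_i)$, and on the number of solitary rows with $k_i=k$. These solitary rows are then a uniformly random subset of the regular rows with $k_i=k$, while $I_k$ is fixed. The probability that, for some $k$, at least $\sqrt n$ of them all avoid a set $I_k$ of the above size is at most
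\[
2\nu\big(1-(2\nu)^{-3/2}\big)^{\sqrt n}\to0 .
\]
Therefore $\Pr(\mathcal D)\to0$, and Proposition~\ref{prop} is proved. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

In the next three lemmas, the sample is i.i.d.\ and has size $n'$ with $cn\le n'\le n$. The first lemma is a truncation argument of the usual Fuk--Nagaev type.

\begin{lemma}[Sums with nearly sign-invariant weights]\label{lem:sum}
Let $\eta_1,\dots,\eta_{n'}$ be centrally symmetric with $\E|\eta_{ij}|^q\le M$. Let $w^0\in[0,1]^{n'}$ be a function of the sample that is unchanged when any $\eta_i$ is replaced by $-\eta_i$. Let $w$ be a nonnegative random vector with
\[
\|w-w^0\|=O_P(1),\qquad \max_{i,j}w_i|\eta_{ij}|=O_P(b),
\]
where $b\ge p^{1/q}$. Then $\|\sum_iw_i\eta_i\|_\infty=O_P(\sqrt{n\log p}+b)$.
\end{lemma}

\begin{proof}
Put $\gamma=1/2-1/q$, $u=(np^\gamma)^{1/q}$ and $k=\lceil2/\gamma\rceil$. The probability that some column has $k$ entries larger than $u$ in absolute value is at most $p(Mp^{-\gamma})^k\to0$. These entries therefore contribute $O_P(b)$.

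Let $\bar\eta_{ij}=\eta_{ij}\one\{|\eta_{ij}|\le u\}$. By Bernstein's inequality, with high probability,
\[
\max_j\sum_i\bar\eta_{ij}^2\le U^2:=C(n+u^2\log p).
\]
Given the unordered pairs $\{\eta_i,-\eta_i\}$, the weights $w^0$ are fixed and the signs of the rows are independent and uniform. Hoeffding's inequality gives $\max_j|\sum_iw_i^0\bar\eta_{ij}|=O_P(U\sqrt{\log p})$. By Cauchy--Schwarz, replacing $w^0$ by $w$ adds $O_P(U)$. Finally, $U\sqrt{\log p}\le C(\sqrt{n\log p}+u\log p)$, and
\[
u\log p\le Cn^{1/q}p^{2\gamma/q}=C(\sqrt n)^{2/q}(p^{1/q})^{1-2/q}\le C(\sqrt n+p^{1/q}).\qedhere
\]
\end{proof}

\begin{lemma}[Maximum-norm error of the spatial median]\label{lem:median}
For noise laws in $\cP$, every spatial median $m$ of $\xi_1,\dots,\xi_{n'}$ satisfies $\|m\|_\infty=O_P(r_\sm)$.
\end{lemma}

\begin{proof}
Let $u_i=\xi_i/\|\xi_i\|$. Symmetry gives $\|\sum_iu_i\|=O_P(\sqrt n)$. Since $u_i=\eta_i/\|\eta_i\|$ and $\|\eta_i\|\ge\sqrt p$, we have $\E\ip{u_i}{u_{i'}}^2\le M^2/p$ for $i\ne i'$. Hence $\sum_iu_iu_i^\top$ has Frobenius norm $O_P(\sqrt n)$. Also, with high probability at least half of the rows have $\|\xi_i\|\le C\sqrt p$.

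The inequality $2\|a\|(\|a\|-\ip{u_i}a)\ge\|a\|^2-\ip{u_i}a^2$, applied to $a=\xi_i-h$, yields
\[
\|\xi_i-h\|-\|\xi_i\|\ge-\ip{u_i}h+\frac{\|h\|^2-\ip{u_i}h^2}{2(\|\xi_i\|+\|h\|)} .
\]
Uniformly over $\|h\|\le\sqrt p$, the sum over $i$ is therefore at least
\[
-O_P(\sqrt n)\,\|h\|+c\,\{n'/2-O_P(\sqrt n)\}\,\|h\|^2/\sqrt p .
\]
On the sphere $\|h\|=A\sqrt{p/n}$, this is positive with probability arbitrarily close to one when the constant $A$ is large. Convexity gives $\|m\|=O_P(\sqrt{p/n})$.

Now $\|m\|/\|\xi_i\|\le O_P(n^{-1/2})\varrho_i^{-1}$ and $\max_i\varrho_i^{-1}=O_P(n^{1/q})$. With high probability, therefore, $\|m\|\le\min_i\|\xi_i\|/2$. The first-order condition then reads
\begin{equation}\label{eq:foc}
m=\frac{\sum_iw_i\eta_i}{\sum_i\omega_i},\qquad \omega_i=\frac{\sqrt p}{\|\xi_i-m\|},\qquad w_i=\varrho_i\omega_i .
\end{equation}
The denominator lies between $cn$ and $2\sum_i\varrho_i^{-1}=O_P(n)$.

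Put $w_i^0=\sqrt p/\|\eta_i\|\le1$. Since $w_i/w_i^0=\|\xi_i\|/\|\xi_i-m\|$, we have $|w_i-w_i^0|\le2\|m\|/\|\xi_i\|$. Together with $\sum_i\varrho_i^{-2}=O_P(n)$, this gives $\|w-w^0\|=O_P(1)$. Finally, $w_i|\eta_{ij}|\le2\min\{\sqrt p,|\eta_{ij}|\}$, and $\max_{i,j}|\eta_{ij}|=O_P((np)^{1/q})$. Apply Lemma~\ref{lem:sum} with $b=b_\sm$.
\end{proof}

\begin{lemma}[Maximum-norm error of the trimmed center]\label{lem:trim}
For noise laws in $\cP_\ind$, the trimmed center of $\xi_1,\dots,\xi_{n'}$ has maximum norm $O_P(r_\ind)$.
\end{lemma}

\begin{proof}
Write
\[
D_i=(1-2/n')\|\xi_i\|^2+\|\bar\xi\|^2+h_i,\qquad h_i=-\frac2{n'}\sum_{i'\ne i}\ip{\xi_i}{\xi_{i'}} .
\]
Then $\E\|h\|^2\le4M^2p$. The vector $w$ is the Euclidean projection of $-D/\sqrt p$ onto the constraint set in \eqref{eq:trim}. This projection is $1$-Lipschitz and ignores constant vectors. Let $w^0$ be the weights obtained by deleting $h$. They depend only on the norms $\|\xi_i\|$, and $\|w-w^0\|\le\|h\|/\sqrt p=O_P(1)$. By Lemma~\ref{lem:sum} applied to the $\xi_i$, it remains to prove
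\begin{equation}\label{eq:kept}
\max_{i:w_i>0}\|\xi_i\|_\infty=O_P(b_\ind).
\end{equation}

Put $\alpha=\bar q/2\in(1,2]$ and $v=p^{1/\alpha}\ge\sqrt p$. The inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum_jU_j|^\alpha\le2\sum_j\E|U_j|^\alpha$ for independent centered $U_j$. It gives $\E\big|\|\xi\|^2-\E\|\xi\|^2\big|^\alpha\le Cv^\alpha$. With high probability, more than half of the rows therefore have $\|\xi_i\|^2\le\E\|\xi\|^2+Cv$.

One of these rows, say $i'$, has $w_{i'}<1$, so $D_{i'}>\zeta-\sqrt p$. Every row with $w_i>0$ has $D_i<\zeta<D_{i'}+\sqrt p$. As $\|h\|_\infty=O_P(\sqrt p)$, we obtain
\begin{equation}\label{eq:norms}
\max_{i:w_i>0}\|\xi_i\|^2\le\E\|\xi\|^2+O_P(v).
\end{equation}

Let $U_{ij}=\sum_{j'\ne j}(\xi_{ij'}^2-\E\xi_{ij'}^2)$, which is independent of $\xi_{ij}$. From $e^{-x}\le1-x+x^\alpha$ for $x\ge0$, we get $\E\exp(-\theta U_{ij}/v)\le\exp(M\theta^\alpha)$ for $\theta\ge0$. Consequently,
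\[
\Pr(U_{ij}\le-yv)\le\exp(-cy^{\alpha/(\alpha-1)}),\qquad y>0 .
\]
Put $b'=p^{1/\bar q}\lambda_n^{1/2-1/\bar q}$, so that $b'^2=v\lambda_n^{(\alpha-1)/\alpha}$. Let $A$ be a large constant. If $|\xi_{ij}|>Ab'$ and $\|\xi_i\|^2\le\E\|\xi\|^2+Av$, then $U_{ij}\le-A^2b'^2/2$, an event of probability at most $e^{-\lambda_n}$. The probability that some cell has both properties is thus at most
\[
np\,M(Ab')^{-q}e^{-\lambda_n}\le MA^{-q}\psi_ne^{-\lambda_n}\le MA^{-q}.
\]
With \eqref{eq:norms}, this bounds the left side of \eqref{eq:kept} by $O_P(b')$. It is also $O_P((np)^{1/q})$ by a union bound, which proves \eqref{eq:kept}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All true clusters have at least $cn$ members with high probability. Part (i) follows from Lemmas~\ref{lem:median} and~\ref{lem:trim}, after conditioning on the labels and using translation equivariance.

For (ii), we follow the seeding and assignment argument of \cite{ZZF}, adding a step to allow small thresholds. Work on the event that all clusters are nonempty and $\max_i\|\xi_i\|\le a_n$. Distances within a cluster are at most $2a_n$, and distances between clusters exceed $2a_n$. The seeds therefore come from distinct clusters. After relabeling, they are $\mu_k+h_k$ with $\|h_k\|\le a_n$.

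The score of coordinate $j$ is a seminorm of $(m_{1j},\dots,m_{Kj})$, bounded by $\sqrt K$ times the Euclidean norm. Let $S$ be the initial active set. For $j\in S_0\setminus S$, the seed score is below $\tau_n\le s_j^\star/2$, so $(s_j^\star)^2\le4K\sum_kh_{kj}^2$. Hence, for $k\ne k'$,
\[
\|(\mu_k-\mu_{k'})_S\|^2\ge d^2-\sum_{j\in S_0\setminus S}(s_j^\star)^2\ge d^2-4K^2a_n^2>16a_n^2 .
\]
On the coordinates in $S$, each observation is thus within $2a_n$ of its own seed and farther than $2a_n$ from every other seed. The first assignment is correct.

The updated centers are those of part (i). With high probability, they satisfy $\max_j|s_j-s_j^\star|\le K\max_k\|m_k-\mu_k\|_\infty<\tau_n$, so the next active set is $S_0$. Each center lies in the convex hull of its cluster, and hence within $a_n$ of $\mu_k$. The true centers have separation $d>4a_n$ on $S_0$, so the next assignment is again correct. The iteration then repeats the same state.
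\end{proof}

\subsection{Proof of Theorem~\ref{thm:sm}}

\begin{proof}
Along the indices with $b_\sm\le\sqrt{n\log p}$, we have $\delta=o(r_\ind)$, and Theorem~\ref{thm:lower} applies. Along the others, choose $\kappa$ and $B=\kappa b_\sm$ as in \eqref{eq:B}. Start from standard normal noise. In $p'=\lfloor p/2\rfloor$ irrelevant columns, add to each cell independently a symmetric spike $\pm B$ with probability $1/(\kappa np')$. The added variable has $q$th absolute moment $O(\kappa^{q-1})$, so the law is admissible and lies in $\cP_\ind$.

With high probability there is at least one spike, and no two spikes share a row or a column. Let $(i_0,j_0)$ be the position of the first spike. Apply \eqref{eq:foc} to the noise of each true cluster. For $j=2$ sum over all its rows, and for $j=j_0$ sum over its rows other than $i_0$. Given the spikes and labels, the terms $w_i^0\eta_{ij}$ are independent and symmetric, and the $\eta_{ij}$ have bounded second moments. Since $\|w-w^0\|=O_P(1)$, each of these sums $\sum_iw_i\eta_{ij}$ is $O_P(\sqrt n)$.

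The remaining term is $w_{i_0}\eta_{i_0j_0}=\omega_{i_0}\xi_{i_0j_0}$. With high probability its absolute value is at least $cB$, because $\|\xi_{i_0}-m\|\le C\sqrt p$. The denominators in \eqref{eq:foc} lie between $cn$ and $O_P(n)$, and $B/\sqrt n\to\infty$. It follows that $B/(ns_{j_0})=O_P(1)$, whereas
\[
s_2\le\delta+O_P(n^{-1/2})=o_P(B/n).
\]
Hence $s_{j_0}>s_2$ with high probability, and no threshold selects $S_0$.
\end{proof}

\end{document}
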